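\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ket}[1]{|#1\rangle}

\allowdisplaybreaks

\begin{document}

\title{Capacity Results for Quantum Symmetric Private Information Retrieval with Secure Storage, Eavesdroppers and Finitely Many Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study $X$-secure, $E$-eavesdropped, $T$-colluding quantum symmetric private information retrieval (XSETQSPIR) of one out of $K\geq2$ messages from $N$ entangled databases, with one round of classical queries. Let $M=\max(T,E)$, and let $1\leq X,M<N$. The best known rate, due to Aytekin, Nomeir, Vithana and Ulukus, is $\min\{1,2G/N\}$, where $G=\max(N-X-M,0)$. We show that whenever this rate is below $1$, it can be strictly improved for every finite $K$, with zero error and with perfect privacy and security. We also prove a converse based on the monogamy of entanglement, valid for arbitrary encoders and any shared state that is independent of the stored data. For $N\leq X+M$, where the known rate is zero, the capacity is $\min\{\frac1K,\frac{2(N-X)}{NK},\frac{2(N-M)}{N}\}$. For $X+M<N<2(X+M)$, rates arbitrarily close to $\frac{G}{N}\big(2+\frac{\min(N-2G,2)}{(G+1)^K-1}\big)$ are achievable over large fields, and this is the capacity if $M=1$ or $N=2(X+M)-1$. In the rest of this range, the gap between our bounds decays exponentially in $K$.
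\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{chor} lets a user download one of $K$ messages from $N$ databases while hiding which one it wants. With replicated storage, the capacity is $(1+\frac1N+\ldots+\frac{1}{N^{K-1}})^{-1}$ \cite{c_pir}. In symmetric PIR (SPIR) \cite{gikm}, the other messages must also be hidden from the user, and the capacity becomes $1-\frac1N$ for all $K\geq2$ \cite{c_spir}. Jia, Sun and Jafar \cite{csa} consider storage that is secure against any $X$ databases together with queries that are private against any $T$ databases. Their cross subspace alignment (CSA) scheme has rate $1-\frac{X+T}{N}$ for $N>X+T$, which is optimal as $K\to\infty$. They also give an upper bound for finite $K$, and show that the capacity without symmetric privacy is $\frac{N-X}{NK}$ for $N\leq X+T$. For $T=1$, they find the symmetric capacity when $N=X+1$ and when $(N,X)=(3,1)$, and they point out that it depends on $K$.

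In quantum PIR \cite{qpir}, the databases share entanglement and answer with quantum systems. Song and Hayashi \cite{qtpir} show that the symmetric capacity with $T$ colluding databases and no storage security is $\min\{1,2(1-\frac TN)\}$ for all $K\geq2$. The $N$-sum box \cite{nsumbox} carries CSA over to quantum channels. Building on it, Aytekin, Nomeir, Vithana and Ulukus \cite{source} formulate $X$-secure, $E$-eavesdropped, $T$-colluding quantum SPIR (XSETQSPIR), and for $N>X+M$ they achieve
\begin{align}\label{old_rate}
    R_Q=\min\left\{1,2\left(1-\frac{X+M}{N}\right)\right\},
\end{align}
where $M=\max(T,E)$. Later work adds Byzantine and unresponsive databases \cite{byz,alliance} and coded storage \cite{lujafar}. To our knowledge, no higher rate has been published for XSETQSPIR with $X,M\geq1$.

In this paper, we show that for $K\geq2$ and $1\leq X,M<N$, the rate \eqref{old_rate} is the capacity only when it equals $1$. We give two schemes. The first has a positive rate even when $N\leq X+M$, and the second exceeds \eqref{old_rate} throughout $X+M<N<2(X+M)$. In both, the user chooses, through its queries, the subspace in which the databases add their common noise. We then prove a converse. For $X+M>\frac N2$, it determines the capacity for every $K\geq2$ if $N\leq X+M$, if $M=1$, or if $N=2(X+M)-1$. We do not determine the capacity for all of the remaining parameters.

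We use several earlier ideas. The storage code of our second scheme is that of \cite{csa}, and its pattern of sums follows the capacity-achieving PIR codes in \cite{c_pir,tsc}. The quantum transmission step is the stabilizer construction of \cite{qtpir,nsumbox}, which is also used in \cite{source}. Masking that depends on the queries is in the spirit of conditional disclosure of secrets \cite{gikm}. Our converse conditions on $X$ databases and removes one message at a time, as the classical converse in \cite{csa} does. Its quantum ingredient, weak monotonicity, was used by Yao and Jafar \cite{yaojafar} in a converse for summation over a quantum erasure multiple access channel.

\section{Preliminaries}

All quantum systems are finite dimensional, all logarithms are to base $q$, and $x^+=\max(x,0)$. We write $S(A)$ for the von Neumann entropy, $S(A|B)=S(A,B)-S(B)$, and $S(A;B|C)=S(A|C)-S(A|B,C)$. Conditioning on a classical variable amounts to averaging over its values, and $S(A|B)\geq0$ when $A$ is classical. For disjoint systems $A,B,C$, we have \cite[Ch.~11]{nc}
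\begin{align}
    |S(A|B)|&\leq\log\dim A,\label{dim_bound}\\
    S(A|B,C)&\leq S(A|B),\label{ssa}\\
    S(A|B)+S(A|C)&\geq0.\label{wm}
\end{align}
Moreover, applying a channel to $B$ cannot decrease $S(A|B)$. Inequality \eqref{wm} is weak monotonicity, a form of the monogamy of entanglement.

\begin{definition}[Pauli operators]
Fix a nontrivial additive character $\chi$ of $\F_q$. On a qudit with basis $\{\ket{j}:j\in\F_q\}$, let $\mathsf{X}(a)\ket{j}=\ket{j+a}$ and $\mathsf{Z}(b)\ket{j}=\chi(bj)\ket{j}$.
\end{definition}

Applying $\mathsf{X}(a)\mathsf{Z}(b)$ with independent uniform $(a,b)$ to each qudit of a system leaves that system maximally mixed.

\begin{definition}[Moments]
Fix distinct $\alpha_1,\ldots,\alpha_N\in\F_q$, and let $v_n=\prod_{j\neq n}(\alpha_n-\alpha_j)^{-1}$. The $i$th moment of a tuple $a=(a_1,\ldots,a_N)$ of vectors over $\F_q$ is
\begin{align}
    \mu_i(a)=\sum_{n=1}^Nv_n\alpha_n^ia_n.
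\end{align}
\end{definition}

Let $\gamma(x)=\prod_n(x-\alpha_n)$. For a scalar or vector polynomial $g$ and a point $f\notin\{\alpha_1,\ldots,\alpha_N\}$, Lagrange interpolation gives
\begin{align}
    \sum_{n}v_ng(\alpha_n)&=0, &&\text{if }\deg g\leq N-2,\label{lag1}\\
    \sum_{n}\frac{v_ng(\alpha_n)}{f-\alpha_n}&=\frac{g(f)}{\gamma(f)}, &&\text{if }\deg g\leq N-1.\label{lag2}
\end{align}

\section{Problem Formulation}

We use the model of \cite{source}, with its independence assumptions written out. The messages $W_1,\ldots,W_K$ are independent and uniform on $\F_q^L$. Database $n$ stores classical data $S_n$, where $S_{[1:N]}$ is a randomized encoding of the messages with
\begin{align}\label{security}
    I(W_{[1:K]};S_{\cX})=0,\quad|\cX|\leq X.
\end{align}
The user draws $\theta$ uniformly from $[1:K]$ and sends a classical query $Q_n$ to database $n$. The pair $(\theta,Q)$, where $Q=Q_{[1:N]}$, is independent of $(W_{[1:K]},S_{[1:N]})$. Everything the user sends to database $n$, including the masking variables of \cite{source}, is counted as part of $Q_n$. User privacy requires
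\begin{align}\label{privacy}
    I(\theta;Q_{\cT})=0,\quad|\cT|\leq T.
\end{align}

The databases hold systems $\cA_1^0,\ldots,\cA_N^0$ in an arbitrary joint state that is independent of all the variables above. This state includes any classical common randomness, and the user has no share of it. Database $n$ applies to $\cA_n^0$ a channel selected by $(Q_n,S_n)$, and sends the output $\cA_n$ to the user. The dimension of $\cA_n$ may depend on $n$ and $Q_n$. Decodability and symmetric privacy require
\begin{align}
    S(W_\theta|\cA_{[1:N]},Q,\theta)&=0,\label{decodability}\\
    S(W_{\theta^C};\cA_{[1:N]}|Q,\theta)&=0,\label{symmetric}
\end{align}
where $W_{\theta^C}$ is the collection of undesired messages. The eavesdropper may tap different links in the two directions, so for all $|\cE_1|,|\cE_2|\leq E$ we require
\begin{align}
    S(\theta;Q_{\cE_1},\cA_{\cE_2})&=0,\label{eve1}\\
    S(W_{[1:K]};\cA_{\cE_2}|Q_{\cE_1})&=0.\label{eve2}
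\end{align}

With $d_n=\mathbb{E}[\log\dim\cA_n]$, the rate of a scheme is
\begin{align}
    R_Q=\frac{L}{d_1+\ldots+d_N}.
\end{align}
The capacity $C_Q$ is the supremum of $R_Q$ over all $q$, all $L$ and all schemes that satisfy \eqref{security}--\eqref{eve2}. As in \cite{source}, the rate does not charge for upload, storage, entanglement or common randomness.

Let $M=\max(T,E)$. If $X+M\leq\frac N2$, then \eqref{old_rate} equals $1$, which is optimal by the Holevo bound. The case $X=0$ is covered by \eqref{old_rate} and the converse in \cite{qtpir}. For the rest of the paper, we assume
\begin{align}\label{standing}
    K\geq2,\qquad 1\leq X,M<N,\qquad X+M>\frac N2,
\end{align}
and we write
\begin{align}
    G&=(N-X-M)^+,\qquad \tau=N-2G\geq1,\\
    \Sigma_K(x)&=1+x+\ldots+x^{K-1}.
\end{align}
In this notation, the rate achieved in \cite{source} is $\frac{2G}{N}$.

\section{Main Results}

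\begin{theorem}\label{thm_ach}
For XSETQSPIR under \eqref{standing}, the rate
\begin{align}
    R_1=\min\left\{\frac1K,\ \frac{2(N-X)}{NK},\ \frac{2(N-M)}{N}\right\}
\end{align}
is achievable. If $N>X+M$, then rates arbitrarily close to
\begin{align}
    R_2=\frac{2G}{N}+\frac{\min(\tau,2)}{N\,\Sigma_K(G+1)}
\end{align}
are also achievable, over suitable large fields.
\end{theorem}

\begin{remark}
Since $R_1>0$ and $R_2>\frac{2G}{N}$, Theorem~\ref{thm_ach} improves strictly on \cite[Thm.~2]{source} for all parameters in \eqref{standing}.
\end{remark}

\begin{theorem}\label{thm_conv}
Under \eqref{standing}, let $\bar M=\min(M,N-X)$, $t=\min(\tau,\bar M)$ and $u=\min(\tau,2\bar M)$. Then,
\begin{align}\label{upper}
    C_Q\leq\min\left\{\frac{2(N-M)}{N},\ \frac{2G}{N}+\frac{u}{N\,\Sigma_K\!\left(1+\frac Gt\right)}\right\}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm_cap}
Under \eqref{standing}, the capacity of XSETQSPIR is
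\begin{enumerate}
    \item $C_Q=R_1$, if $N\leq X+M$;
    \item $C_Q=R_2$, if $N>X+M$ and either $M=1$ or $N=2(X+M)-1$;
    \item $C_Q=\frac{2(N-M)}{N}$, if $2K(N-M)\leq\min\{N,2(N-X)\}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm_cap} follows from the other two. In case 1, we have $G=0$, $u=\min\{N,2(N-X)\}$ and $\Sigma_K(1)=K$, so the right side of \eqref{upper} is $R_1$. In case 2, we have $t=1$ and $u=\min(\tau,2)$, so the second term in \eqref{upper} is $R_2$. In case 3, the first term in \eqref{upper} equals $R_1$.

\begin{remark}
In case 3, the capacity equals the $M$-colluding capacity of \cite{qtpir}. Thus, secure storage costs no rate there.
\end{remark}

\begin{remark}
For $N>X+M$, the gain $C_Q-\frac{2G}{N}$ is positive and decays exponentially in $K$. Outside Theorem~\ref{thm_cap}, we do not determine its exact value. The only such case with $N\leq4$ is $(N,X,M)=(4,1,2)$. Table~\ref{tab} gives examples.
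\end{remark}

\begin{table}[t]
\centering
\caption{Comparison for $K=2$ messages.}
\label{tab}
\begin{tabular}{c|c|c}
$(N,X,M)$ & rate in \cite{source} & capacity $C_Q$\\ \hline
$(3,1,1)$ & $2/3$ & $7/9$\\
$(3,1,2)$ & $0$ & $1/2$\\
$(4,2,1)$ & $1/2$ & $2/3$\\
$(5,1,2)$ & $4/5$ & $17/20$\\
$(8,1,6)$ & $1/4$ & $1/2$\\
$(4,1,2)$ & $1/2$ & between $2/3$ and $7/10$
\end{tabular}
\end{table}

\section{Achievable Schemes}

We first reduce the design of a quantum scheme to a classical problem, and then solve that problem in two ways to prove Theorem~\ref{thm_ach}.

\subsection{Masking and Quantum Transmission}

The following observation lets the user employ every value of its randomness exactly once without losing privacy.

\begin{lemma}\label{lem_shuffle}
Let $\Omega$ be a set of size $B$, and let $\phi_n:\Omega\to\mathcal{Q}_n$, $n\in[1:N]$. Suppose that for uniform $\omega\in\Omega$ and every $|\cT|\leq M$, the tuple $(\phi_n(\omega))_{n\in\cT}$ is uniform on $\prod_{n\in\cT}\mathcal{Q}_n$. Order $\Omega$ uniformly at random as $\omega_1,\ldots,\omega_B$, and give database $n$ the list $(\phi_n(\omega_1),\ldots,\phi_n(\omega_B))$. Then, the joint distribution of any $M$ lists does not depend on the maps $\phi_n$.
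\end{lemma}

\begin{IEEEproof}
Together, the lists given to $\cT$ form a uniformly random arrangement of the multiset of size $B$ that contains all elements of $\prod_{n\in\cT}\mathcal{Q}_n$ equally often.
\end{IEEEproof}

Fix integers $m,h_1,h_2\geq1$ with $h_1+h_2\leq N$. Suppose that database $n$ has a pair $c_n=(a_n,b_n)\in\F_q^m\times\F_q^m$, and let $c=(c_1,\ldots,c_N)$. Let $\cV$ be the space of linear functionals of $c$ spanned by the coordinates of $\mu_i(a)$, $0\leq i<h_1$, and of $\mu_i(b)$, $0\leq i<h_2$. Its elements have the form
\begin{align}
    c\mapsto\sum_nv_n\left(g_1(\alpha_n)^\top a_n+g_2(\alpha_n)^\top b_n\right),
\end{align}
where $g_j$ is a vector polynomial of degree less than $h_j$. Thus, $\dim\cV=m(h_1+h_2)$. Let $\cV_{\cT}$ consist of the functionals in $\cV$ that depend only on $c_{\cT}$. For these, $g_1$ and $g_2$ vanish at all $\alpha_n$ with $n\notin\cT$, and hence
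\begin{align}\label{codim}
    \dim\cV-\dim\cV_{\cT}=m\sum_{j=1}^2\min(h_j,N-|\cT|).
\end{align}

\begin{definition}[Admissible subspace]
A subspace $\cU\subseteq\cV$ is admissible if $\cU\cap\cV_{\cT}=\{0\}$ whenever $|\cT|=M$.
\end{definition}

\begin{lemma}\label{lem_compile}
Consider storage that satisfies \eqref{security}, and queries $\hat Q=\hat Q_{[1:N]}$ with $I(\theta;\hat Q_{\cT})=0$ for $|\cT|\leq M$. Let $c_n$ be a function of $(S_n,\hat Q_n)$. Suppose that for each value of $(\theta,\hat Q)$ there is an admissible $\cU$ such that the values at $c$ of the functionals in $\cU$ form an injective function of $W_\theta$ alone. Then, there is an XSETQSPIR scheme of rate $\frac{L}{Nm}$.
\end{lemma}

\begin{IEEEproof}
\emph{Masking.} Let $\Omega=(\F_q^{2m})^N$, and let $\cC\subseteq\Omega$ be the common kernel of the functionals in $\cU$. The projection of $\cC$ on any $M$ databases $\cT$ is onto. Otherwise, a nonzero functional of $c_{\cT}$ would vanish on $\cC$, and would therefore lie in $\cU\cap\cV_{\cT}$.

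The user fixes a linear surjection $\phi=(\phi_1,\ldots,\phi_N):\Omega\to\cC$. By the previous paragraph, Lemma~\ref{lem_shuffle} applies to it. Let $\Lambda_n$ be the resulting list for database $n$. The user sends $Q_n=(\hat Q_n,\Lambda_n)$. The databases share independent uniform symbols $z_1,\ldots,z_{|\Omega|}\in\F_q$, and database $n$ computes
\begin{align}
    \tilde c_n=(\tilde a_n,\tilde b_n)=c_n+\sum_{j=1}^{|\Omega|}z_j\phi_n(\omega_j).
\end{align}
The vectors $\phi(\omega_j)$ span $\cC$. Therefore, given any value of $(W_{[1:K]},S_{[1:N]},\theta,Q)$, the vector $\tilde c$ is uniform on $c+\cC$.

\emph{Transmission.} The databases share $m$ copies of the $N$-qudit state
\begin{align}
    q^{-h_2/2}\sum_{g}\ket{v_1g(\alpha_1),\ldots,v_Ng(\alpha_N)},
\end{align}
where $g(x)=\sum_{i<h_2}g_ix^i$ ranges over the scalar polynomials of degree less than $h_2$. Each copy carries one of the $m$ coordinates, so we describe the step for scalar $\tilde a_n,\tilde b_n$. Database $n$ applies $\mathsf{X}(v_n\tilde a_n)\mathsf{Z}(\tilde b_n)$ to its qudit and sends it. The user receives
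\begin{align}\label{state}
    q^{-h_2/2}\sum_g\chi\Big(\sum_{i<h_2}g_i\mu_i(\tilde b)\Big)\bigotimes_{n=1}^N\ket{v_n(g(\alpha_n)+\tilde a_n)}.
\end{align}

\emph{Decodability.} By \eqref{lag1} and $h_1+h_2\leq N$, every basis vector $\ket{j_1,\ldots,j_N}$ in \eqref{state} satisfies $\sum_n\alpha_n^ij_n=\mu_i(\tilde a)$ for $i<h_1$. Two states of the form \eqref{state} that differ in one of these moments thus have disjoint supports. Now consider two states that differ in some $\mu_i(\tilde b)$ with $i<h_2$. Their supports are cosets of one subspace. If the supports coincide, then the inner product is a multiple of the sum of a nontrivial character over all $g$, which is zero. Hence, a projective measurement reveals all of these moments without error. The user obtains the values of $\cU$ at $\tilde c$. They equal the values at $c$, and so they determine $W_\theta$.

\emph{User privacy.} For $|\cT|\leq M$, Lemma~\ref{lem_shuffle} shows that $\Lambda_{\cT}$ is independent of $(\theta,\hat Q)$. Thus, $I(\theta;Q_{\cT})=0$.

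\emph{Symmetric privacy.} Given $(W_{[1:K]},S_{[1:N]},\theta,Q)$, the received state depends only on the coset $c+\cC$. The values of $\cU$ at $c$ specify this coset, so the state is a function of $(W_\theta,\theta,Q)$. This gives \eqref{symmetric}.

\emph{Eavesdropper.} Under the same conditioning, $\tilde c_{\cE_2}$ is uniform, since $|\cE_2|\leq M$. Therefore, $\cA_{\cE_2}$ is maximally mixed and independent of $(W_{[1:K]},\theta,Q)$. Together with $I(\theta;Q_{\cE_1})=0$, this gives \eqref{eve1} and \eqref{eve2}.
\end{IEEEproof}

\subsection{Achieving the Rate $R_1$}

In this scheme, the transmitted moments are able to carry all $K$ messages, and the mask erases all but one. For every integer $s\geq0$,
\begin{align}\label{halves}
    \min\left(\lceil N/2\rceil,s\right)+\min\left(\lfloor N/2\rfloor,s\right)=\min(N,2s).
\end{align}
Take $h_1=\min(\lceil N/2\rceil,N-X)$ and $h_2=\min(\lfloor N/2\rfloor,N-X)$, so that $h=h_1+h_2=\min\{N,2(N-X)\}$. Let
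\begin{align}
    m=K,\quad L=\min\{h,2K(N-M)\},\quad q>\tbinom NM+1.
\end{align}
Then, $\dim\cV=Kh\geq KL$. By \eqref{codim} and \eqref{halves}, each $\cV_{\cT}$ with $|\cT|=M$ has codimension $K\min\{h,2(N-M)\}\geq L$ in $\cV$.

Choose public functionals $\lambda_{k,l}\in\cV$, $k\in[1:K]$, $l\in[1:L]$, in lexicographic order. We require $\lambda_{k,l}$ to lie outside the span of all earlier choices, and outside
\begin{align}
    \cV_{\cT}+\operatorname{span}(\lambda_{k,1},\ldots,\lambda_{k,l-1})
\end{align}
for every $|\cT|=M$. These are fewer than $q$ proper subspaces of $\cV$, so a choice always exists. The $KL$ functionals are linearly independent, and each $\cU_k=\operatorname{span}(\lambda_{k,1},\ldots,\lambda_{k,L})$ is admissible.

Let $W_{k,l}$ be the $l$th symbol of $W_k$. Draw $c$ uniformly subject to $\lambda_{k,l}(c)=W_{k,l}$ for all $k,l$, and store $S_n=c_n$. Since the messages are uniform, $c$ is uniform on $(\F_q^{2m})^N$. As $h_1,h_2\leq N-X$, \eqref{codim} gives $\cV_{\cX}=\{0\}$ for $|\cX|\leq X$. The $\lambda_{k,l}$ and the coordinates of $c_{\cX}$ are then jointly linearly independent, which proves \eqref{security}. Lemma~\ref{lem_compile}, with empty $\hat Q$ and $\cU=\cU_\theta$, gives the rate $\frac{L}{NK}=R_1$.

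\begin{remark}
The same construction works over classical channels, with one vector $a_n$, its first $N-X$ moments, and $L=\min\{N-X,K(N-M)\}$. It retrieves $\min\{\frac{N-X}{NK},\frac{N-M}{N}\}$ symbols per downloaded symbol. For $(N,X,M)=(3,1,2)$, this is $\frac{2}{3K}$, while $C_Q=\frac1K$. Thus, entanglement cannot double every classical rate below $\frac12$, although it doubles those of CSA.
\end{remark}

\subsection{Achieving the Rate $R_2$}

Now $G=N-X-M\geq1$. Let $J=G+1$, take a prime $p>N+J$, and choose distinct $\alpha_1,\ldots,\alpha_N,f_1,\ldots,f_J\in\F_p$. The field size $q$ is a power of $p$ that we fix later. CSA delivers $G$ desired symbols for each symbol that a database computes. We construct a block that delivers $GJ^K$ desired symbols from $J^K-1$ symbols per database, for most values of the user's randomness.

\emph{Answer space.} Consider vectors over $\F_q$ with coordinates indexed by $\bm i=(i_1,\ldots,i_K)\in[0:G]^K$. Let $\cH_k$ be the space of those that vanish at every $\bm i$ with $i_k=0$. Its dimension is $r=GJ^{K-1}$. With $e_\theta$ the $\theta$th unit vector, define the shift
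\begin{align}
    (\Delta_\theta y)_{\bm i}=\begin{cases}y_{\bm i+e_\theta},& i_\theta<G,\\ 0,& i_\theta=G.\end{cases}
\end{align}
This map is nilpotent, and it sends $\cH_k$ into itself for $k\neq\theta$. Let $\cM_k$ be the set of matrices over $\F_p$ that have $r$ columns, all in $\cH_k$. These are $r\times r$ matrices padded with zero rows. For $k\neq\theta$, left multiplication by $I-\alpha_n\Delta_\theta$ is a bijection of $\cM_k$.

\emph{Storage.} A block of message $k$ consists of $J$ vectors $w_{k,1},\ldots,w_{k,J}\in\F_q^r$. Database $n$ stores the values at $\alpha_n$ of the polynomials
\begin{align}\label{storage}
    s_{k,l}(x)=w_{k,l}+\sum_{i=1}^X(f_l-x)^i\nu_{k,l,i},
\end{align}
where the vectors $\nu_{k,l,i}$ are independent and uniform. For every value of the blocks, the contents of any $X$ databases are uniform, so \eqref{security} holds.

\emph{Queries.} A seed $\omega$ is a family of polynomials $Z_{k,l}(x)$, $k\in[1:K]$, $l\in[1:J]$, where $Z_{k,l}$ has degree less than $M$ and coefficients in $\cM_k$. The query $\phi_n(\omega)$ consists of the matrices
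\begin{align}\label{queries}
    P_{n,k,l}=\begin{cases}(f_l-\alpha_n)^{-1}Z_{k,l}(\alpha_n),&k=\theta,\\ (I-\alpha_n\Delta_\theta)^{-1}Z_{k,l}(\alpha_n),&k\neq\theta.\end{cases}
\end{align}
For a uniform seed, the values of the $Z_{k,l}$ at any $M$ points are independent and uniform. Both cases of \eqref{queries} apply a bijection of $\cM_k$ to these values. Hence, the maps $\phi_n$ satisfy the hypothesis of Lemma~\ref{lem_shuffle} for every $\theta$.

\emph{Answers.} Database $n$ computes
\begin{align}
    a_n=\sum_{k=1}^K\sum_{l=1}^JP_{n,k,l}\,s_{k,l}(\alpha_n).
\end{align}
This vector lies in $\cH_1+\ldots+\cH_K$, so its coordinate at $\bm i=\bm0$ is zero. Only the other $J^K-1$ coordinates are passed on for transmission.

\begin{lemma}\label{lem_block}
For fixed $\theta$ and $\omega$, the vectors
\begin{align}\label{decoder}
    y_i=\mu_i(a)-\Delta_\theta\,\mu_{i+1}(a),\quad i\in[0:G-1],
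\end{align}
form an injective linear function of $(Z_{\theta,l}(f_l)w_{\theta,l})_{l\in[1:J]}$ alone.
\end{lemma}

\begin{IEEEproof}
We have $y_i=\sum_nv_n\alpha_n^i(I-\alpha_n\Delta_\theta)a_n$. A term with $k\neq\theta$ contributes $\sum_nv_n\alpha_n^iZ_{k,l}(\alpha_n)s_{k,l}(\alpha_n)$. This is zero by \eqref{lag1}, because the degree of $x^iZ_{k,l}s_{k,l}$ is at most $(G-1)+(M-1)+X=N-2$.

For $i\in[0:G]$, the degree of $x^iZ_{\theta,l}s_{\theta,l}$ is at most $N-1$. By \eqref{lag2}, message $\theta$ contributes to $\mu_i(a)$ the vector
\begin{align}\label{sigma}
    \sigma_i=\sum_{l=1}^J\frac{f_l^i}{\gamma(f_l)}Z_{\theta,l}(f_l)w_{\theta,l}\in\cH_\theta.
\end{align}
Therefore, $y_i=\sigma_i-\Delta_\theta\sigma_{i+1}$.

Suppose that all $y_i$ vanish. Then, $\sigma_{G-j}=\Delta_\theta^j\sigma_G$ for $j\in[0:G]$. Since $\sigma_{G-j}\in\cH_\theta$, every $\bm i$ with $i_\theta=0$ gives
\begin{align}
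    (\sigma_G)_{\bm i+je_\theta}=(\sigma_{G-j})_{\bm i}=0.
\end{align}
Thus, $\sigma_G=0$, and so all $\sigma_i$ vanish. As \eqref{sigma} is an invertible $J\times J$ Vandermonde system, all $Z_{\theta,l}(f_l)w_{\theta,l}$ vanish.
\end{IEEEproof}

\emph{Zero-error decoding.} Call a seed good if all $J$ matrices $Z_{\theta,l}(f_l)$ have rank $r$. With a good seed, \eqref{decoder} determines the desired block. For a uniform seed, these matrices are independent and uniform on $\cM_\theta$. For every $\theta$, the fraction of good seeds is therefore
\begin{align}\label{beta}
    \beta=\prod_{i=1}^r(1-p^{-i})^J\geq1-\frac{J}{p-1}.
\end{align}
Let $B$ be the number of seeds, and take $q\geq B$. Encode $\beta B$ blocks of each message into $B$ blocks by applying a $[B,\beta B]$ Reed--Solomon code to each coordinate. Store every coded block as in \eqref{storage}, with fresh noise. The user orders all seeds uniformly at random and queries the $j$th block with the $j$th seed. By Lemma~\ref{lem_shuffle}, any $M$ of the resulting queries are independent of $\theta$.

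Exactly $\beta B$ blocks receive a good seed, and these blocks determine the Reed--Solomon codeword. Hence, the vectors \eqref{decoder} of all blocks form an injective function of the $\beta BGJ^K$ desired symbols alone. Each database computes $m=B(J^K-1)$ symbols, and the user needs only the moments $\mu_0,\ldots,\mu_G$. We call this construction an instance.

\emph{The case $\tau\geq2$.} Here $2J\leq N$, and we take $h_1=h_2=J$. Split each message into two halves, and let two independent instances produce $a_n$ and $b_n$. Let $\cU$ be spanned by the coordinates of \eqref{decoder} over all blocks of both instances. Since $X\geq1$, we have $J\leq N-M$. Then, \eqref{codim} gives $\cV_{\cT}=\{0\}$ for $|\cT|=M$, and every subspace of $\cV$ is admissible. Lemma~\ref{lem_compile} yields
\begin{align}\label{rate_even}
    R_Q=\frac2N\cdot\frac{\beta GJ^K}{J^K-1}.
\end{align}

\emph{The case $\tau=1$.} Here $N=J+G$, and we take $h_1=J$ and $h_2=G$. One instance produces $a_n$, and the CSA scheme of \cite{csa} produces $b_n$. Specifically, each message has $G$ further vectors $w'_{k,l}\in\F_q^m$, $l\in[1:G]$, stored through polynomials $s'_{k,l}$ as in \eqref{storage}. The user draws independent uniform scalar polynomials $Z'_{k,l}$ over $\F_q$ of degree less than $M$, and sends
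\begin{align}
    P'_{n,k,l}=\frac{\mathbf{1}\{k=\theta\}}{f_l-\alpha_n}+Z'_{k,l}(\alpha_n).
\end{align}
These symbols are uniform at any $M$ databases. Database $n$ computes $b_n=\sum_{k,l}P'_{n,k,l}s'_{k,l}(\alpha_n)$. By \eqref{lag1} and \eqref{lag2},
\begin{align}\label{csa_moments}
    \mu_i(b)=\sum_{l=1}^G\frac{f_l^i}{\gamma(f_l)}w'_{\theta,l},\quad i\in[0:G-1],
\end{align}
which is an injective function of the $w'_{\theta,l}$ alone. Let $\cU$ be spanned by the coordinates of \eqref{decoder} over all blocks and those of \eqref{csa_moments}. It is admissible as before, and Lemma~\ref{lem_compile} yields
\begin{align}\label{rate_odd}
    R_Q=\frac1N\left(\frac{\beta GJ^K}{J^K-1}+G\right).
\end{align}

Finally, $\frac{GJ^K}{J^K-1}=G+\frac{1}{\Sigma_K(J)}$, and $\beta\to1$ as $p\to\infty$ by \eqref{beta}. Thus, \eqref{rate_even} and \eqref{rate_odd} tend to $R_2$ in their respective cases. This completes the proof of Theorem~\ref{thm_ach}.

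\begin{remark}
Let $N=3$, $X=M=1$ and $K=2$. A block answer has three coordinates, indexed by $10$, $01$ and $11$. For $\theta=1$, \eqref{decoder} consists of the four symbols $-\mu_1^{10}$, $\mu_0^{10}$, $\mu_0^{01}-\mu_1^{11}$ and $\mu_0^{11}$, where the superscript is the coordinate. CSA supplies three more symbols. With a good seed, nine qudits therefore carry seven desired symbols, compared with six in \cite{source}.
\end{remark}

\begin{remark}
The two uses of Lemma~\ref{lem_shuffle} make all constraints hold exactly, at the price of very long queries and messages. We have not tried to minimize these lengths.
\end{remark}

\section{Converse}

To prove Theorem~\ref{thm_conv}, fix any scheme and let $d=\frac1N\sum_nd_n$, so that $R_Q=\frac{L}{Nd}$. We write $S^{[k]}$ for entropies evaluated conditionally on $\theta=k$.

Let $\cR_n=(S_n,\cA_n^0)$ be what database $n$ holds before it encodes. For a fixed query, its encoder is a channel from $\cR_n$ to $\cA_n$. An expression that involves $\cR_{\cX}$ and $\cA_{\cB}$, for disjoint $\cX$ and $\cB$, refers to the state in which the databases in $\cB$ have encoded and those in $\cX$ have not. Whether the other databases have encoded does not affect this state.

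Given $(\theta,Q)$, the state of $(W_{[1:K]},\cR_{\cX},\cA_{\cB})$ depends only on $Q_{\cB}$. If $|\cB|\leq M$, then $Q_{\cB}$ is independent of $\theta$, by \eqref{privacy} or \eqref{eve1}. This gives the following property.
\begin{itemize}
\item[(P)] If $|\cB|\leq M$, then the entropy of any part of $(W_{[1:K]},\cR_{\cX},\cA_{\cB})$, conditioned on $Q$, is the same for all values of $\theta$.
\end{itemize}
Likewise, $\mathbb{E}[\log\dim\cA_n\,|\,\theta=k]=d_n$ for all $k$, as $M\geq1$.

\subsection{The Bound from Symmetric Privacy}

The first term in \eqref{upper} is the bound of \cite{qtpir}, which we verify for the present model. For $|\cT|=M$, (P) and \eqref{symmetric} give
\begin{align}
    S^{[1]}(W_1;\cA_{\cT}|Q)=S^{[2]}(W_1;\cA_{\cT}|Q)=0.
\end{align}
By \eqref{decodability}, the chain rule and \eqref{dim_bound},
\begin{align}
    L=S^{[1]}(W_1;\cA_{\cT^C}|\cA_{\cT},Q)\leq2\sum_{n\notin\cT}d_n.
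\end{align}
Averaging over $\cT$ gives $L\leq2(N-M)d$.

\subsection{The Bound from Secure Storage}

For $i\in[1:K]$, $k\in[0:K]$ and $j\in[1:N-X]$, define
\begin{align}
    \eta^{[i]}_{k,j}=\mathbb{E}\left[S^{[i]}(\cA_n|\cA_{\cB},\cR_{\cX},W_{[1:k]},Q)\right],
\end{align}
where the average is over uniformly chosen disjoint sets $\{n\}$, $\cB$ and $\cX$ with $|\cB|=j-1$ and $|\cX|=X$.

\begin{lemma}\label{lem_profile}
These quantities have the following properties.
\begin{enumerate}
    \item[(a)] $d\geq\eta^{[i]}_{k,1}\geq\ldots\geq\eta^{[i]}_{k,N-X}\geq-d$.
    \item[(b)] For $j\leq\bar M$, $\eta^{[i]}_{k,j}$ does not depend on $i$.
    \item[(c)] If $j+j'=N-2X+1$, then $\eta^{[i]}_{k,j}+\eta^{[i]}_{k,j'}\geq0$.
    \item[(d)] For $k\in[1:K]$, $\sum_j\eta^{[k]}_{k-1,j}-\sum_j\eta^{[k]}_{k,j}=L$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (a) follows from \eqref{dim_bound} and \eqref{ssa}, and part (b) follows from (P).

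For (c), choose $n$ uniformly. Partition the other $N-1$ databases uniformly into sets $\cX,\cB,\cX',\cB'$ of sizes $X$, $j-1$, $X$ and $j'-1$. For each value of $(W_{[1:k]},Q)$, apply \eqref{wm} to the disjoint systems $\cA_n$, $(\cA_{\cB},\cR_{\cX})$ and $(\cA_{\cB'},\cR_{\cX'})$, and then average.

By the chain rule, the left side of (d) is the average over $|\cX|=X$ of
\begin{align}
    &S^{[k]}(W_k;\cA_{\cX^C}|\cR_{\cX},W_{[1:k-1]},Q)\nonumber\\
    &\quad=S^{[k]}(W_k|\cR_{\cX},W_{[1:k-1]},Q)\nonumber\\
    &\qquad-S^{[k]}(W_k|\cA_{\cX^C},\cR_{\cX},W_{[1:k-1]},Q).
\end{align}
The first term is $L$, because $(\cR_{\cX},Q)$ is independent of the messages by \eqref{security} and the independence assumptions of the model. The second term is nonnegative, because $W_k$ is classical. It is also at most $S^{[k]}(W_k|\cA_{[1:N]},Q)=0$, because a channel produces $\cA_{\cX}$ from $(\cR_{\cX},Q)$.
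\end{IEEEproof}

The definitions of $\bar M$ and $\tau$ give
\begin{align}\label{identities}
    N-X=\bar M+G,\qquad N-2X=2\bar M-\tau.
\end{align}
Let $\ell=\bar M-t$. We divide the indices $j$ into the $\ell$ low indices $[1:\ell]$, the $t$ middle indices $[\ell+1:\bar M]$, and the $G$ high indices $[\bar M+1:\bar M+G]$. Let $x_k$ be the mean of $\eta^{[i]}_{k,j}$ over the middle indices. By (b), it does not depend on $i$. We call $j$ and $j'$ partners if they satisfy the condition in (c).

By (a), each low term is at most $d$, and each high term is at most the mean of the middle terms. Thus,
\begin{align}\label{step_up}
    \sum_j\eta^{[k]}_{k-1,j}\leq\ell d+(t+G)x_{k-1}.
\end{align}
If $\ell>0$, then $t=\tau$, and \eqref{identities} gives $N-2X=\bar M+\ell$ and $\ell\leq G$. The partners of the low indices are then the first $\ell$ high indices. We apply (c) to these $\ell$ pairs, and bound the other $G-\ell$ high terms below by $-d$. This gives
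\begin{align}\label{step_down}
    \sum_j\eta^{[k]}_{k,j}\geq tx_k-(G-\ell)d,
\end{align}
which also holds for $\ell=0$, by (a) alone. Put $\delta_k=d-x_k$. Substituting \eqref{step_up} and \eqref{step_down} into (d), we obtain
\begin{align}\label{recursion}
    L-2Gd\leq t\delta_k-(t+G)\delta_{k-1},\quad k\in[1:K].
\end{align}

It remains to bound the two ends of this recursion. Part (a) gives $\delta_0\geq0$. We claim that $tx_K\geq-(u-t)d$, that is,
\begin{align}\label{end}
    t\delta_K\leq ud.
\end{align}
If $\tau\leq\bar M$, then $u=t$ and $N-2X=\bar M+\ell$. The partner of each middle index is then a middle index, and (c) gives $x_K\geq0$. If $\tau>\bar M$, then $t=\bar M$ and the middle indices are $[1:\bar M]$. The first $(N-2X)^+=2\bar M-u$ of them are closed under taking partners, so their terms have a nonnegative sum. Each of the other $u-t$ terms is at least $-d$. This proves \eqref{end} in both cases.

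Let $\zeta=1+\frac Gt$. Multiply \eqref{recursion} by $\zeta^{K-k}$ and sum over $k$. The right side telescopes, and we find
\begin{align}
    (L-2Gd)\,\Sigma_K(\zeta)\leq t\delta_K-t\zeta^K\delta_0\leq ud.
\end{align}
Dividing by $Nd\,\Sigma_K(\zeta)$ gives the second term in \eqref{upper}, and completes the proof of Theorem~\ref{thm_conv}.

\section{Conclusions}

For $K\geq2$, $1\leq X,M<N$ and $X+M>\frac N2$, we showed that the quantum CSA rate is strictly below the capacity of XSETQSPIR. The improvement comes from schemes whose decoding functionals depend on the desired index, combined with a mask that the user selects privately. In this range, a converse based on weak monotonicity matches our schemes when $N\leq X+M$, when $M=1$, and when $N=2(X+M)-1$. The exact capacity remains open for $M\geq2$ and $X+M<N\leq2(X+M)-2$, except under the condition in case 3 of Theorem~\ref{thm_cap}.

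\end{document}
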